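# The Price of the Observation Dimension in Linear Reward-oriented Causal Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward-oriented causal representation learning (CRL) seeks the best intervention on $n$ latent causal variables that are seen only through an unknown $d$-dimensional mixture. For linear models, Yan, Acartürk, and Tajer obtain regret of order $d^{1/3}T^{2/3}$ in the dimension and the horizon, with a matching bound for CRL-based algorithms. This paper determines the optimal dependence on $d$ and $T$ over *all* algorithms, in a model that also allows an additive observation disturbance of bounded covariance. For bounded linear models with soft interventions and latent noise scale $\rho$, the minimax regret is

$$\min\Big\{T,\ \sqrt{2^nT},\ d^{1/4}\sqrt T,\ \sqrt d/\rho^2+\sqrt T\Big\},$$

up to factors polynomial in $n$, a conditioning parameter, and $\log T$. Up to such factors, $\sqrt d$ rounds suffice to optimize the reward to a fixed accuracy. Under Gaussian disturbance, learning a linear encoder that correlates with any latent variable takes $d$ rounds in the worst case. A similar barrier arises with no observation noise. Suppose there are $d$ latent variables with non-degenerate noise, and the reward's ancestors lie in a known set of $\lceil\log_2 d\rceil$ of them. Up to logarithms, the other variables cost an additive $\sqrt d$ under well-conditioned mixing and an additive $d$ under arbitrary mixing. The upper bounds are statistical, and the algorithm is not computationally efficient.

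## 1 Introduction

Consider a learner that repeatedly intervenes on a hidden causal system and receives a reward together with a high-dimensional measurement. Reward-oriented CRL [1] proposes that such a learner should resolve the hidden system only as finely as the reward requires. We ask how much this can save and how much of the dimension must still be paid for.

**Finite-sample CRL.** Linear CRL is identifiable from interventions [2], and finite-sample guarantees are available for noiseless mixing [3, 4]. For latent linear dynamics with noisy high-dimensional observations, identifying the model requires a number of samples linear in the observation dimension [5]. These results concern recovery rather than regret.

**Reward-oriented CRL.** Linear causal bandits [6, 7] observe the causal variables directly. For latent variables, [1] proves a regret bound of $\tilde O(d^{1/3}n^{1/3}u^{2/3}T^{2/3}+u\sqrt T)$, where $u$ depends on the graph. Its lower bound concerns algorithms that act through an estimated representation, whose error is chosen adversarially. It leaves open what an unrestricted learner must pay.

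Noiseless observations lie in a subspace whose dimension is the number of latent variables. Hence $d$ can matter only if there is sensor noise or if there are many latent variables, most of which may be irrelevant to the reward. We treat both cases.

**Connection to functional estimation.** Norms and inner products of $d$-dimensional means can be estimated from about $\sqrt d$ samples [8–10]. The closest use of this fact in bandits is [11], which estimates the optimal *value* of a contextual bandit at sample sizes where a good policy cannot be found. Here the inner products identify a good *decision* among $2^n$ candidates.

Our upper bound also uses a residual and potential argument in the style of low Bellman rank [12], the adjoint or doubly robust correction [13, 14], and elimination with misspecified features [15, 16]. The lower bounds combine the mixture method of [8] with a version of the combination lock from reinforcement learning.

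Table 1: Minimax regret, up to polynomial factors in $n$, the conditioning parameter, and $\log T$. Each entry is capped at $T$.

| Observations | Setting | Regret |
|---|---|---|
| noisy | well-conditioned mixing, $2^n\ge\sqrt d$ | $\min\{d^{1/4}\sqrt T,\ \sqrt d/\rho^2+\sqrt T\}$ |
| noiseless | known $n=\lceil\log_2d\rceil$ relevant nodes out of $d$, well-conditioned mixing | $\sqrt d+\sqrt T$ |
| noiseless | the same, with arbitrary invertible mixing | $d+\sqrt T$ |

Table 1 lists the rates. The main findings are as follows.

- **Lower bounds for every algorithm.** The obstruction comes from the data distribution. Nothing is assumed about the learner's estimators.
- **Optimization before representation.** A matching algorithm finds a near-optimal intervention while every learned linear encoder is still nearly uncorrelated with the latent variables.
- **The cost of irrelevant variables.** In the noiseless model of [1], variables that do not affect the reward still cost regret polynomial in their number.

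**Notations.** Entry $i$ of a vector $v$ is $v[i]$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathrm{TV}$ for total variation distance. With $\kappa$ as in Section 2, $f\lesssim g$ means $f\le(\kappa\log 2T)^Cg$ for an absolute constant $C$.

## 2 Reward-oriented CRL Framework

**Data-generating process.** An intervention is a vector $a\in\mathcal A\triangleq\{0,1\}^n$. Playing it generates a fresh sample

$$Z=\mathbf B_aZ+\varepsilon,\qquad X=\mathbf GZ+\xi,\qquad U=\theta^\top Z+\varepsilon_U,\tag{1}$$

where $Z\in\mathbb R^n$, $X\in\mathbb R^d$, and $d\ge n$. The learner sees only $(X,U)$. The variables $\varepsilon[1],\dots,\varepsilon[n],\xi,\varepsilon_U$ are independent, and the laws of $\xi$ and $\varepsilon_U$ do not depend on $a$. Setting $\xi=0$ gives the model of [1].

**Interventions.** Row $i$ of $\mathbf B_a$ and the law of $\varepsilon[i]$ depend on $a$ only through $a[i]$. All $\mathbf B_a$ are supported on one directed acyclic graph. The graph, the parameters, and the noise laws are unknown.

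**Objective.** Let $\mu_a\triangleq\mathbb E_a[U]$ and $\mu^*\triangleq\max_a\mu_a$. The regret of the interventions $a_1,\dots,a_T$ and the simple regret of a final recommendation $\hat a$ are

$$\mathcal R_T\triangleq\mathbb E\sum_{t=1}^T(\mu^*-\mu_{a_t}),\qquad r_T\triangleq\mathbb E[\mu^*-\mu_{\hat a}].$$

**Assumptions.** The learner knows $n$, $d$, $T$, and two constants $\kappa\ge4n^2$ and $\rho\in(0,1]$.

**Assumption 1** (Boundedness). *The entries of $\mathbf B_a$, $\theta$, and $\varepsilon$ lie in $[-1,1]$. The noise $\varepsilon_U$ is centered and 1-sub-Gaussian.*

**Assumption 2** (Conditioning). *For all $a$, $\|(\mathbf I-\mathbf B_a)^{-1}\|\le\kappa$. The singular values of $\mathbf G$ lie in $[1/\kappa,1]$, and $\mathrm{Cov}(\xi)\preceq\mathbf I$.*

**Assumption 3** (Noise scale). *Under both mechanisms, each $\varepsilon[i]$ has variance in $[\rho^2/\kappa,\rho^2]$.*

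Assumption 1 is taken from [1]. Under it, $\|(\mathbf I-\mathbf B_a)^{-1}\|$ is at most the number of causal paths. We will often use $\|\mathbf I-\mathbf B_a\|\le n$, $\|Z\|\le\kappa\sqrt n$, and $|\theta^\top Z|\le\kappa n$.

## 3 An Encoder-free Algorithm

### 3.1 Algorithmic Overview & Key Properties

The algorithm never decodes an observation. It learns, up to linear maps, the two tables

$$m_a\triangleq\mathbb E_a[Z],\qquad c_a\triangleq\mathrm{Cov}_a(Z,U).$$

Let $\nu_a$ and $\mathbf D_a$ be the mean and covariance of $\varepsilon$. The latent precision matrix is $\Theta_a\triangleq(\mathbf I-\mathbf B_a)^\top\mathbf D_a^{-1}(\mathbf I-\mathbf B_a)$, and

$$(\mathbf I-\mathbf B_a)m_a=\nu_a,\qquad\Theta_ac_a=\theta,\qquad\Theta_am_a=(\mathbf I-\mathbf B_a)^\top\mathbf D_a^{-1}\nu_a.\tag{2}$$

Each of $\mathbf B_a$, $\nu_a$, $\Theta_a$, and $\Theta_am_a$ is a sum of terms that depend on a single bit of $a$. All four are therefore affine in $a$.

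**Definition 1** (Affine systems). *Set $K\triangleq\kappa^3$. Let $\mathcal F$ be the set of maps $F:\mathcal A\to\mathbb R^n$ that satisfy $\mathbf A_aF(a)=b_a$ for some $\mathbf A_a\in\mathbb R^{n\times n}$ and $b_a\in\mathbb R^n$ affine in $a$, with $\|\mathbf A_a\|,\|\mathbf A_a^{-1}\|,\|F(a)\|\le K$ for all $a$.*

Write $\mathbf G=\mathbf O\mathbf S$, where $\mathbf S=(\mathbf G^\top\mathbf G)^{1/2}$ and $\mathbf O$ has orthonormal columns. For a reference intervention $a^0$, define

$$F_1(a)\triangleq\mathbf S(m_a-m_{a^0}),\qquad F_2(a)\triangleq\mathbf Sc_a.$$

A *probe* of $F_1$ at $a$ plays $a$ and then $a^0$, and returns $X-X'$. A probe of $F_2$ plays $a$ twice and returns $\frac12(X-X')(U-U')$.

**Lemma 1.** *Both $F_1$ and $F_2$ belong to $\mathcal F$. A probe of $F_k$ at $a$ has mean $\mathbf OF_k(a)$ and covariance at most $K^2\mathbf I$.*

### 3.2 Sketching a Table

Let $\bar a\triangleq(1,a)$ and $\phi_F(a)\triangleq\bar a\otimes(1,F(a))$. For a list of interventions $a^1,\dots,a^J$, set $\mathbf M_F\triangleq[F(a^1),\dots,F(a^J)]$. We call $a$ *$\lambda$-covered under $F$* if

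$$\Big\|\phi_F(a)-\sum_jw[j]\,\phi_F(a^j)\Big\|\le\lambda\qquad\text{for some }\|w\|\le1.$$

The routine SKETCH takes probes of $F\in\mathcal F$, a set $\mathcal S\subseteq\mathcal A$, an accuracy $\gamma\le1$, and a confidence level $\delta$. It sets

$$\eta\triangleq\gamma/K^9,\qquad J_{\max}\triangleq\lceil2(n+1)^2\log_2(K^3/\eta^2)\rceil.$$

It starts the list with any element of $\mathcal S$ and repeats three steps.

1. **Norm estimation.** At each listed intervention, form two independent averages of $N_0\triangleq\lceil64JK^2(n+\sqrt d)/\eta^2\rceil$ fresh probes. Collect them in $\mathbf Y,\mathbf Y'\in\mathbb R^{d\times J}$ and form the function $w\mapsto\max\{0,\langle\mathbf Yw,\mathbf Y'w\rangle\}^{1/2}$. Let $\ell$ be the pointwise median of $\lceil8\log(J_{\max}/\delta)\rceil$ independent copies of this function.
2. **Fitting.** Choose the first $\hat F$ in a fixed countable dense subset of $\mathcal F$ such that $\big|\ell(w)-\|\mathbf M_{\hat F}w\|\big|\le2\eta\|w\|$ for all $w$.
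3. **Coverage test.** If every $a\in\mathcal S$ is $K^5\eta$-covered under $\hat F$, return $\hat F$. Otherwise append an uncovered $a\in\mathcal S$ to the list.

If no fit exists or the list outgrows $J_{\max}$, the routine returns the zero map.

### 3.3 Inference & Decision Rules

Start with $\mathcal S=\mathcal A$. In phase $k=1,\dots,\lceil\log_2(2\sqrt T)\rceil$, set

$$\epsilon_k\triangleq2^{-k},\qquad\zeta\triangleq\frac{\epsilon_k}{3(n+1)^3},\qquad\gamma\triangleq\kappa^{-2}\max\{\zeta,\rho\sqrt\zeta\}.\tag{3}$$

1. **Features.** Pick $a^0\in\mathcal S$ and sketch $F_1$ and $F_2$ on $\mathcal S$ at accuracy $\gamma$. Define $f(a)\triangleq\bar a\otimes(1,\hat F_1(a))\otimes(1,\hat F_2(a))$.
2. **Reward estimation.** Choose a maximum-volume basis $\{f(b^j)\}_j$ from $\{f(a):a\in\mathcal S\}$. By Cramer's rule, $f(a)=\sum_jw_j(a)f(b^j)$ with $|w_j(a)|\le1$ for $a\in\mathcal S$ [16]. Estimate each $\mu_{b^j}$ within $\zeta$ by a sample mean $\bar U_j$, and set $\hat\mu_a\triangleq\sum_jw_j(a)\bar U_j$.
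3. **Elimination.** Keep the $a\in\mathcal S$ with $\hat\mu_a\ge\max_{b\in\mathcal S}\hat\mu_b-2\epsilon_k$.

A failure probability of $1/T$ is split evenly among all sketches and sample means. Play stops at time $T$. If rounds remain after the last phase, any surviving intervention is played.

## 4 Regret Analysis

We first bound what can be learned about the representation.

**Theorem 1** (Encoder recovery). *Fix any latent model satisfying Assumptions 1–2, and reveal it to the learner. Let $\xi\sim\mathcal N(0,\mathbf I_d)$, and draw $\mathbf G$ uniformly among matrices with orthonormal columns. Any unit vector $h$ computed from $T$ adaptive rounds satisfies*

$$\mathbb E\|\mathbf G^\top h\|^2\le2n(\kappa^2T+1)/d.$$

On a fresh sample, the squared correlation between $h^\top X$ and any function of $Z$ is at most $\kappa^2\|\mathbf G^\top h\|^2$. A useful linear encoder therefore needs $T\gtrsim d$. The reward can be optimized much sooner. Define

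$$\Psi\triangleq\min\Big\{T,\sqrt{2^nT},d^{1/4}\sqrt T,\frac{\sqrt d}{\rho^2}+\sqrt T\Big\},\qquad N(\epsilon)\triangleq\sqrt d\,\min\Big\{\frac1{\epsilon^2},\frac1{\rho^2\epsilon}\Big\}+\frac1{\epsilon^2}.$$

**Theorem 2** (Regret upper bound). *Under Assumptions 1–3, some algorithm has $\mathcal R_T\lesssim\Psi$. For $\epsilon,\delta\in(0,1)$, an $\epsilon$-optimal intervention can be found with probability $1-\delta$ in $(\kappa\log\frac2{\epsilon\delta})^{C}N(\epsilon)$ rounds, where $C$ is an absolute constant. The bound $\mathcal R_T\lesssim d^{1/4}\sqrt T$ is achievable without Assumption 3.*

**Theorem 3** (Regret lower bound). *For all $d\ge n\ge1$, $T\ge1$, $\rho\in(0,1]$, and $\kappa\ge4n^2$, every algorithm satisfies*

$$\sup\mathcal R_T\ge\frac{\Psi}{1600\,n^2},\qquad\sup r_T\ge\frac{\Psi}{1600\,n^2\,T}.$$

*The suprema are over instances satisfying Assumptions 1–3 with $\mathbf G^\top\mathbf G=\mathbf I$ and $\xi\sim\mathcal N(0,\mathbf I_d)$.*

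**Remark 1** (Four regimes). Suppose $2^n\ge\sqrt d$. The regret is linear until $T\approx\sqrt d$ and grows as $d^{1/4}\sqrt T$ until $T\approx\sqrt d/\rho^4$. It then stays at $\sqrt d/\rho^2$ until $T\approx d/\rho^4$, after which it grows as $\sqrt T$. The bounds match up to polylogarithmic factors when $n$ and $\kappa$ are polylogarithmic in $d$.

**Remark 2** (Comparison with [1]). The exponents $(1/3,2/3)$ of $(d,T)$ improve to $(1/4,1/2)$, even with observation noise. Taking $\rho$ small in Theorem 3 shows that neither exponent can then be lowered. When $\xi=0$, the proof of Lemma 2 allows $d$ to be replaced by $n$. None of this conflicts with the lower bound of [1], which covers only CRL-based algorithms.

We next consider the noiseless model with many latent variables. Let $\mathcal N_d$ be the class of models $X=\mathbf GZ$ with $d$ latent variables and an invertible $\mathbf G\in\mathbb R^{d\times d}$ that satisfy Assumption 1 and the following conditions, where $n\triangleq\lceil\log_2d\rceil$ and $\kappa\triangleq20n^4$.

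- The first $n$ nodes contain the support of $\theta$ and all its ancestors.
- We have $\|(\mathbf I-\mathbf B_a)^{-1}\|\le\kappa$, and all exogenous variances are at least $1/\kappa$.

The learner may intervene on all $d$ nodes and knows that only the first $n$ matter.

**Theorem 4** (Reward-irrelevant variables). *For all sufficiently large $d$ and all $T$, up to factors polylogarithmic in $dT$, the minimax regret over $\mathcal N_d$ is*

*(i) $\min\{T,\sqrt d+\sqrt T\}$ if the singular values of $\mathbf G$ are restricted to $[1/\kappa,1]$;*

*(ii) $\min\{T,d+\sqrt T\}$ if $\mathbf G$ is unrestricted.*

Thus no regret bound can depend polynomially on the relevant part of the system and only polylogarithmically on the rest. Part (ii) also shows that the conditioning of $\mathbf G$ is needed for the $\sqrt d$ rate.

## 5 Conclusion

We have determined how the regret of linear reward-oriented CRL depends on the observation dimension, the horizon, and the latent noise scale. Under well-conditioned mixing, aiming at the reward reduces the number of rounds from $d$ to $\sqrt d$, and no further reduction is possible in general. The polynomial factors in our upper bound are large and unoptimized, and we do not claim an improvement over [1] in the graph parameters. Efficient implementations, and the version of Theorem 4 in which the relevant nodes are unknown, are not settled here.

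## A Proof of the Regret Upper Bound (Theorem 2)

### A.1 Proof of Lemma 1

By (2), $F_1$ and $F_2$ solve affine systems with matrices $(\mathbf I-\mathbf B_a)\mathbf S^{-1}$ and $\rho^2\Theta_a\mathbf S^{-1}$, respectively. The bounds in Definition 1 follow from

$$\|\mathbf S\|\le1,\quad\|\mathbf S^{-1}\|\le\kappa,\quad\|\Theta_a\|\le\kappa^2/\rho^2,\quad\|\Theta_a^{-1}\|\le\kappa^2\rho^2,\quad\|m_a\|\le\kappa\sqrt n,\quad\|c_a\|\le\kappa^2\sqrt n.$$

The probe means are $\mathbf G(m_a-m_{a^0})$ and $\mathrm{Cov}_a(X,U)=\mathbf Gc_a$. The first probe has covariance at most $2(\kappa^2+1)\mathbf I$.

For the second probe, $X-X'$ and $U-U'$ are independent given $(Z,Z')$. Its second moment in any unit direction is therefore at most

$$\tfrac14(4\kappa^2n+2)(4\kappa^2n^2+2)\le K^2.\qquad∎$$

### A.2 Analysis of SKETCH

**Lemma 2** (Norm estimates). *With probability at least $1-\delta/J_{\max}$, the norm estimation step satisfies $\big|\ell(w)-\|\mathbf M_Fw\|\big|\le\eta\|w\|$ for all $w$.*

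*Proof:* Write $\mathbf Y=\mathbf O\mathbf M_F+\mathbf E$ and $\mathbf Y'=\mathbf O\mathbf M_F+\mathbf E'$. The columns of $\mathbf E$ and $\mathbf E'$ are independent and centered, with covariances at most $K^2\mathbf I/N_0$. Hence

$$\mathbb E\|\mathbf O^\top(\mathbf E+\mathbf E')\|_F^2\le\frac{2JnK^2}{N_0},\qquad\mathbb E\|\mathbf E^\top\mathbf E'\|_F^2\le\frac{J^2dK^4}{N_0^2}.$$

By Markov's inequality, with probability at least $3/4$ the two norms are at most $\eta/2$ and $\eta^2/4$, respectively. On this event, for every unit vector $w$ and $x=\|\mathbf M_Fw\|$,

$$|\langle\mathbf Yw,\mathbf Y'w\rangle-x^2|\le\eta x/2+\eta^2/4.$$

The inner product is thus at most $(x+\eta)^2$, and at least $(x-\eta)^2$ when $x\ge\eta$. So this copy is accurate for all $w$ simultaneously. By Hoeffding's inequality, more than half of the copies are accurate with the stated probability. ∎

The next lemma extends agreement on the list to agreement on covered interventions.

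**Lemma 3** (Transfer). *Let $F,F'\in\mathcal F$ satisfy $\|\mathbf M_{F'}w\|\le\|\mathbf M_Fw\|+3\eta\|w\|$ for all $w$. There is a matrix $\mathbf L$ with the following property. If $\lambda\ge\eta$ and $a$ is $\lambda$-covered under $F$, then $\|F'(a)-\mathbf LF(a)\|\le K^4\lambda$, and $a$ is $K^5\lambda$-covered under $F'$.*

*Proof:* The linear map $(\mathbf M_Fw,3\eta w)\mapsto\mathbf M_{F'}w$ has norm at most $\sqrt2$. Extend it by zero on the orthogonal complement of its domain, and write it as $[\mathbf L,\mathbf L']$. Then $\|\mathbf L\|\le2$ and $\|\mathbf M_{F'}-\mathbf L\mathbf M_F\|\le5\eta$.

Put $e(a)\triangleq F'(a)-\mathbf LF(a)$, and let $w$ witness the coverage of $a$. Since $\bar a^j[i]\in\{0,1\}$, for each coordinate $i$,

$$\Big\|\sum_jw[j]\,\bar a^j[i]\,e(a^j)\Big\|\le5\eta.\tag{4}$$

Expand the system of $F'$ as $\mathbf A'_a=\sum_i\bar a[i]\mathbf A'_{(i)}$ and $b'_a=\sum_i\bar a[i]b'_{(i)}$. Each coefficient is a value or a difference of two values, so $\|\mathbf A'_{(i)}\|\le2K$ and $\|b'_{(i)}\|\le2K^2$. For every $a$,

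$$\mathbf A'_ae(a)=b'_a-\mathbf A'_a\mathbf LF(a)=\mathbf W\phi_F(a),$$

where $\mathbf W$ consists of the $n+1$ blocks $[b'_{(i)},-\mathbf A'_{(i)}\mathbf L]$. In particular, $\|\mathbf W\|\le3K^2\sqrt{n+1}$. By (4),

$$\Big\|\mathbf W\sum_jw[j]\phi_F(a^j)\Big\|=\Big\|\sum_i\mathbf A'_{(i)}\sum_jw[j]\,\bar a^j[i]\,e(a^j)\Big\|\le10(n+1)K\eta.$$

Using coverage, $\|(\mathbf A'_a)^{-1}\|\le K$, and $K\ge64n^6$, we obtain

$$\|e(a)\|\le K\big(3K^2\sqrt{n+1}\,\lambda+10(n+1)K\eta\big)\le K^4\lambda.$$

Finally, $\phi_{F'}(a)=(\mathbf I\otimes\mathrm{diag}(1,\mathbf L))\phi_F(a)+\bar a\otimes(0,e(a))$. With the same $w$, the coverage error under $F'$ is at most $2\lambda+\sqrt{n+1}\,(K^4\lambda+5\eta)\le K^5\lambda$. ∎

**Lemma 4** (Sketch guarantee). *SKETCH uses at most $(\kappa\log\frac2{\gamma\delta})^C\sqrt d/\gamma^2$ probes, all in $\mathcal S$. With probability at least $1-\delta$, there is a matrix $\mathbf L$ such that $\|F(a)-\mathbf L\hat F(a)\|\le\gamma$ for all $a\in\mathcal S$.*

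*Proof:* The probe count follows from the cap $J_{\max}$. Work on the event that Lemma 2 holds in every iteration. A fit then exists by density, and

$$\big|\|\mathbf M_{\hat F}w\|-\|\mathbf M_Fw\|\big|\le3\eta\|w\|\qquad\text{for all }w.$$

Lemma 3 therefore applies in both directions.

**Correctness.** If the coverage test passes, apply Lemma 3 from $\hat F$ to $F$ with $\lambda=K^5\eta$. The error is at most $K^9\eta=\gamma$.

**Termination.** By Lemma 3 from $F$ to $\hat F$, an appended intervention $a$ is not $\eta$-covered under the true $F$. Let $\Phi$ have columns $\phi_F(a^j)$, and set $\mathbf V=\eta^2\mathbf I+\Phi\Phi^\top$ and $\phi=\phi_F(a)$. The choice $w=\Phi^\top\mathbf V^{-1}\phi$ gives

$$\|w\|^2+\eta^{-2}\|\phi-\Phi w\|^2=\phi^\top\mathbf V^{-1}\phi.$$

Hence $\phi^\top\mathbf V^{-1}\phi>1$, and appending $a$ at least doubles $\det\mathbf V$. The first element of the list does so as well, since $\|\phi_F\|\ge1>\eta$.

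Put $x=J/(n+1)^2$. Comparing the determinant with the trace and using $\|\phi_F\|^2\le K^3$ gives $2^x\le1+xK^3/\eta^2$. Since $1+x\le2^{x/2}$ for $x\ge6$, this forces $x\le2\log_2(K^3/\eta^2)$. The list thus never outgrows $J_{\max}$. ∎

### A.3 Decomposition of the Utility

**Lemma 5.** *If both sketches succeed, there is a vector $v$ such that*

$$|\mu_a-v^\top f(a)|\le\min\{\kappa^2\gamma,\ \kappa^4\gamma^2/\rho^2\}\le\zeta\qquad\text{for all }a\in\mathcal S.$$

*Proof:* Let $\mathbf L_1,\mathbf L_2$ be given by Lemma 4, and define

$$\tilde m_a\triangleq m_{a^0}+\mathbf S^{-1}\mathbf L_1\hat F_1(a),\qquad\tilde c_a\triangleq\mathbf S^{-1}\mathbf L_2\hat F_2(a).$$

These are within $\kappa\gamma$ of $m_a$ and $c_a$. The function $\theta^\top\tilde m_a$ is linear in $f(a)$ and is within $\kappa^2\gamma$ of $\mu_a$.

Since $\Theta_a$ and $\Theta_am_a$ are affine in $a$, the corrected value

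$$\tilde\mu_a\triangleq\theta^\top\tilde m_a+\tilde c_a^\top(\Theta_am_a-\Theta_a\tilde m_a)$$

is also linear in $f(a)$. Substituting $\theta=\Theta_ac_a$ gives

$$\mu_a-\tilde\mu_a=(c_a-\tilde c_a)^\top\Theta_a(m_a-\tilde m_a).$$

This is at most $\kappa^4\gamma^2/\rho^2$ in absolute value. By (3), one of the two bounds equals $\zeta$. ∎

### A.4 Regret Bound

The failure event contributes at most $2\kappa n$ to the regret, so assume that all estimates succeed. The basis has at most $(n+1)^3$ elements, and Lemma 5 gives

$$|\hat\mu_a-\mu_a|\le\big(2(n+1)^3+1\big)\zeta\le\epsilon_k.$$

An optimal intervention therefore always survives, and all survivors of phase $k$ are $4\epsilon_k$-optimal.

Rewards are $2\kappa n$-sub-Gaussian. Together with Lemma 4 and (3), this shows that phase $k$ lasts $\lesssim N(\epsilon_k)$ rounds. Running the phases until $4\epsilon_k\le\epsilon$, with total failure probability $\delta$, proves the sample complexity claim.

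Each phase plays only surviving interventions, so each round of phase $k$ costs $\lesssim\epsilon_k$. The function $\epsilon N(\epsilon)$ is non-increasing. Splitting the phases at any $\epsilon\ge T^{-1/2}$ therefore gives

$$\mathcal R_T\lesssim T\epsilon+\epsilon N(\epsilon).$$

Taking $\epsilon=d^{1/4}/\sqrt T$ yields $d^{1/4}\sqrt T$. Taking $\epsilon=1/\sqrt T$ yields $\sqrt d/\rho^2+\sqrt T$.

The bound $\mathcal R_T\lesssim T$ is trivial. Standard UCB on $2^n$ arms has $\mathcal R_T\lesssim\sqrt{2^nT}$ [17, Chapter 7]. The learner runs whichever algorithm has the smaller bound.

Without Assumption 3, set $\hat F_2=0$ and $\gamma=\zeta/\kappa^2$, and use only the first bound of Lemma 5. ∎

## B Proofs of Lower Bounds

A *transcript* records all interventions, all observations, and the final output. Recommending $a_t$ at a uniformly random time $t$ gives $r_T=\mathcal R_T/T$. Lower bounds on simple regret therefore transfer to cumulative regret.

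For a uniform unit vector $\omega\in\mathbb R^d$ and $k\le d$,

$$\mathbb E\exp\Big(\frac d4\sum_{i\le k}\omega[i]^2\Big)\le2^{k/2}.\tag{5}$$

To see this, write a standard Gaussian vector as $g=\|g\|\omega$. Then apply Jensen's inequality over $\|g\|^2$ to the identity $\mathbb E\exp(\frac14\sum_{i\le k}g[i]^2)=2^{k/2}$.

### B.1 Proof of Theorem 1

Let $\mathbb P$ be the joint law of $\mathbf G$, the transcript, and the latent samples. Let $\mathbb Q$ be the same law when $X=\xi$. By the chain rule,

$$\mathrm{KL}(\mathbb P\|\mathbb Q)=\tfrac12\sum_t\mathbb E\|Z_t\|^2\le Tn\kappa^2/2.$$

Under $\mathbb Q$, the vector $h$ is independent of $\mathbf G$. The Donsker–Varadhan inequality and (5) give

$$\frac d4\,\mathbb E_{\mathbb P}\|\mathbf G^\top h\|^2\le\frac{Tn\kappa^2}2+\frac n2\log2.\qquad∎$$

### B.2 Two Indistinguishability Lemmas

**Lemma 6** (Masking). *Suppose that playing $a$ draws $(V,U)\in\mathbb R^n\times\mathbb R$ from a law $\pi_a$ with $\|V\|\le R$ and $\mathbb E\|\mathbb E[V\mid U]\|^2\le\beta^2$. Let $\xi\sim\mathcal N(0,\mathbf I_d)$ be fresh in each round, and draw $\mathbf G$ once, uniformly among matrices with orthonormal columns. Let $\mathbb P$ and $\mathbb Q$ be the transcript laws when the learner sees $(\mathbf GV+\xi,U)$ and $(\xi,U)$, respectively. If*

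$$T\beta^2\le\frac{\sqrt d}{50n}\qquad\text{and}\qquad TR^4\le\frac d{50n^2},\tag{6}$$

*then $\mathrm{TV}(\mathbb P,\mathbb Q)\le1/9$ for every adaptive algorithm.*

*Proof:* Given $\mathbf G$, the likelihood ratio of one round is

$$L_{\mathbf G,a}(x,u)=\mathbb E_{\pi_a}\big[\exp(\langle\mathbf GV,x\rangle-\|V\|^2/2)\mid U=u\big].$$

Let $\mathbf G'$ be an independent copy of $\mathbf G$, and put $\mathbf H=\mathbf G^\top\mathbf G'$. Let $V,V'$ be conditionally independent copies given $U$. For fixed $\mathbf G,\mathbf G'$, Gaussian integration and Hoeffding's lemma give

$$\mathbb E_{\mathbb Q}[L_{\mathbf G,a}L_{\mathbf G',a}]=\mathbb E\,e^{V^\top\mathbf HV'}\le\exp\big(\beta^2\|\mathbf H\|+R^4\|\mathbf H\|^2/2\big).$$

This bound is uniform in $a$. By the tower property, it multiplies over adaptively chosen rounds.

Put $y=\sqrt d\,\|\mathbf H\|/(2n)$. Then (6) implies

$$1+\chi^2(\mathbb P\|\mathbb Q)\le\mathbb E\,e^{(y+y^2)/25}\le e^{1/50}\,\mathbb E\,e^{3y^2/50}.$$

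The quantity $y^2$ is at most the average of the $n^2$ numbers $d\,\mathbf H[i,j]^2/4$. Each $\mathbf H[i,j]$ is distributed as $\omega[1]$, so convexity and (5) give $\mathbb Ee^{y^2}\le\sqrt2$. By Jensen's inequality, $1+\chi^2\le e^{0.02}2^{0.03}<1.042$. Hence $\mathrm{TV}\le\frac12\sqrt{\chi^2}<1/9$. ∎

**Lemma 7** (Hidden key). *For each $s\in\{0,1\}^n$, let $\mathbb P_s$ be the transcript law under a mixture of instances with $\mu_a=\Delta\,\mathbb 1\{a=s\}$. Let $\pi$ be a fixed law convolved with $\mathcal N(0,1)$. Let $\mathbb Q_s$ be a transcript law under which:*

- *$X_t$ is generated from the past and $a_t$ by a rule that does not involve $s$;*
- *$U_t-\Delta\,\mathbb 1\{a_t=s\}$ is a fresh draw from $\pi$.*

*If $\mathrm{TV}(\mathbb P_s,\mathbb Q_s)\le1/8$ for all $s$ and $T\Delta^2\le2^n/4$, then some instance has $r_T\ge\Delta/8$.*

*Proof:* Let $\mathbb Q_\circ$ be the law with no shift, and let $T_s$ count the plays of $s$. The chain rule and data processing give $\mathrm{KL}(\mathbb Q_\circ\|\mathbb Q_s)\le\Delta^2\mathbb E_\circ[T_s]/2$. By Pinsker's and Jensen's inequalities,

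$$2^{-n}\sum_s\mathbb P_s(\hat a=s)\le\frac18+2^{-n}+\sqrt{\frac{T\Delta^2}{4\cdot2^n}}\le\frac78.\qquad∎$$

### B.3 Proof of Theorem 3

Write $\Xi_k$ for a sum of $k$ independent uniform signs, drawn afresh at each occurrence. Throughout, $\varepsilon_U\sim\mathcal N(0,1)$.

**Step 1: a two-point bound.** Take an edgeless graph with $Z[i]=(a[i]+\rho\,\Xi_1)/2$, and the two utilities $U=\pm Z[1]/(2\sqrt T)+\varepsilon_U$. Even if $Z$ is revealed, the two transcript laws have KL divergence at most $1/2$, so their total variation is at most $1/2$.

In one of the two instances, $\hat a[1]$ is therefore wrong with probability at least $1/4$. A wrong choice loses $1/(4\sqrt T)$, so

$$\sup r_T\ge\frac1{16\sqrt T}.\tag{7}$$

If $T\rho^4>d/(50n^4)$, then $\Psi\le9n^2\sqrt T$, and (7) proves the theorem. Assume from now on that $T\rho^4\le d/(50n^4)$.

**Step 2: the chain.** Let $\sigma=\rho/(2n)$, $\alpha\in(0,1/2]$, and $\vartheta\in(0,1]$. For a key $s\in\{0,1\}^n$, define

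$$Z[1]=\alpha\,\mathbb 1\{a[1]=s[1]\}+\sigma\Xi_1,\qquad Z[i]=\begin{cases}Z[i-1]+\sigma\Xi_1&\text{if }a[i]=s[i],\\ \sigma\Xi_i&\text{otherwise,}\end{cases}\tag{8}$$

for $i\ge2$, and let $U=\vartheta Z[n]+\varepsilon_U$. Draw $\mathbf G$ as in Lemma 6.

The noises are bounded by 1, their variances lie in $[\sigma^2,n\sigma^2]$, and $\|(\mathbf I-\mathbf B_a)^{-1}\|\le n$. Assumptions 1–3 thus hold. By induction on $i$,

$$Z[i]\ \overset{\text{law}}=\ \alpha\,\mathbb 1\{a[j]=s[j]\text{ for all }j\le i\}+\sigma\Xi_i.$$

A broken link injects exactly the noise that it cuts off. All $a\ne s$ therefore have the same reward *distribution*, and $a=s$ shifts it by $\Delta=\alpha\vartheta$. Without this compensation, the variance of the reward would reveal the key one bit at a time.

**Step 3: moments.** Since $|Z[i]-m_a[i]|\le\rho/2$, we may take $V=Z$ and $R=\sqrt n(\alpha+\rho/2)$ in Lemma 6. The same bound gives

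$$\big|\mathbb E[Z[i]\mid U]-m_a[i]\big|\le\rho\,\mathrm{TV}(P_{Z\mid U},P_Z).$$

Pinsker's inequality and the Gaussian channel bound give

$$\mathbb E\big[\mathrm{TV}(P_{Z\mid U},P_Z)^2\big]\le\tfrac12I(Z;U)\le\tfrac14\vartheta^2n\sigma^2.$$

Summing over $i$ and adding $\|m_a\|^2\le n\alpha^2$, we may take $\beta^2=n\alpha^2+\vartheta^2\rho^4/16$.

**Step 4: parameters.** Let $x=\min\{1,d^{1/4}/\sqrt T\}$, so that $Tx^4\le Tx^2\le\sqrt d$. Choose

$$\vartheta=\frac{\min\{1,x/\rho^2\}}{10n},\qquad\Delta=\frac{\Psi}{200n^2T},\qquad\alpha=\frac\Delta\vartheta.$$

In the present case $\sqrt T\le\sqrt d/\rho^2$, so $\Psi/T\le2\min\{x,x^2/\rho^2\}$. It follows that $\alpha\le x/(10n)$, and hence

$$T\beta^2\le\frac{\sqrt d}{100n}+\frac{\sqrt d}{1600n^2},\qquad TR^4\le8n^2T\Big(\alpha^4+\frac{\rho^4}{16}\Big)\le\frac d{1250n^2}+\frac d{100n^2}.$$

Thus (6) holds. Also, $\Psi^2\le2^nT$ gives $T\Delta^2\le2^n/4$. Lemmas 6 and 7 yield $r_T\ge\Delta/8=\Psi/(1600n^2T)$ on some instance. ∎

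## C Reward-irrelevant Variables (Theorem 4)

In this section, write the latent vector as $(Z,W)$, with $Z\in\mathbb R^n$ relevant and $W\in\mathbb R^{d-n}$ irrelevant.

### C.1 Upper Bounds

The learner never intervenes on $W$. Let $\mathbf B$ and $\mathbf D$ be the full observational weight and noise covariance matrices, and let $\mathbf B_{11}$ be the leading $n\times n$ block of $\mathbf B$. Under any intervention on $Z$,

$$X=\mathbf G(\mathbf I-\mathbf B)^{-1}\begin{bmatrix}(\mathbf I-\mathbf B_{11})Z\\ \varepsilon_W\end{bmatrix}.\tag{9}$$

Here $\varepsilon_W$ is independent of $(Z,U)$ and has a fixed law. This is model (1), with the $\varepsilon_W$ term as the disturbance.

**Part (i).** Before $\mathbf G$ is applied, the matrix multiplying $Z$ in (9) has an identity top block and norm at most $\kappa n$. Its singular values thus lie in $[1,\kappa n]$. The disturbance has covariance at most $\kappa^2\mathbf I$. Hence $X/(\kappa n)$ satisfies Assumptions 1–3 with $\rho=1$ and $\kappa^3$ in place of $\kappa$, and Theorem 2 applies.

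**Part (ii).** We first whiten the observations, using the following case of [18, Theorem 4.6.1]. Let a random vector in $\mathbb R^d$ have independent centered coordinates with unit variance, bounded by $M$. Then the empirical second-moment matrix of $O(M^4(d+\log T))$ copies is within $1/2$ of $\mathbf I$ with probability at least $1-1/T$.

Apply this to $\mathbf D^{-1/2}(\varepsilon-\varepsilon')/\sqrt2$, for which $M=\sqrt{2\kappa}$. Let $\hat\Sigma$ be the empirical second-moment matrix of $(X-X')/\sqrt2$ over $O(\kappa^2(d+\log T))$ observational pairs. With the stated probability,

$$\mathbf Q\triangleq\hat\Sigma^{-1/2}\mathbf G(\mathbf I-\mathbf B)^{-1}\mathbf D^{1/2}$$

has singular values in $[1/\sqrt2,\sqrt2]$. By (9),

$$\hat\Sigma^{-1/2}X=\mathbf Q\mathbf D^{-1/2}\begin{bmatrix}(\mathbf I-\mathbf B_{11})Z\\ \varepsilon_W\end{bmatrix}.$$

The matrix multiplying $Z$ has singular values in $[1/(\sqrt2\kappa),\,n\sqrt{2\kappa}]$, and the disturbance has covariance at most $2\mathbf I$. After dividing by $\kappa$, Theorem 2 applies as in part (i). The whitening rounds add regret $\lesssim d$.

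### C.2 Lower Bounds

The proof of (7) does not use observation noise, so $\sup\mathcal R_T\ge\sqrt T/16$ in both cases. Cumulative regret is non-decreasing in time. It therefore suffices to prove linear regret, up to logarithms, for $T\le\sqrt d$ in part (i) and for $T\le d-n$ in part (ii). We use Lemma 7 with $a=s$ meaning agreement on the first $n$ coordinates. Its proof is unchanged.

**Part (i).** Take the chain (8) with standard Gaussians in place of the signs, and set

$$\sigma=n^{-2},\qquad\alpha=\vartheta=n^{-4},\qquad\tau=\sigma/3.$$

Let $W\sim\mathcal N(0,\tau^2\mathbf I)$ consist of isolated nodes. Let $X=\mathbf G(Z,W)$ for a uniformly random orthogonal $\mathbf G$. We make the noises bounded at the end.

Since $\|\mathbf I-\mathbf B_a\|\le2$ on the chain, the precision matrix of $Z$ given $U$ satisfies

$$\Theta_a+\theta\theta^\top\preceq(4/\sigma^2+1)\mathbf I\preceq\tau^{-2}\mathbf I.$$

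We can therefore realize $Z/\tau=V+g$, where $(V,U)$ is Gaussian and $g\sim\mathcal N(0,\mathbf I_n)$ is independent of it. With $\mathbf G_1$ denoting the first $n$ columns of $\mathbf G$,

$$X/\tau=\mathbf G_1V+\xi,\qquad\xi\triangleq\mathbf G(g,W/\tau).$$

The vector $\xi$ is standard Gaussian and independent of $(V,U,\mathbf G)$. Gaussian regression gives

$$\mathbb E\|\mathbb E[V\mid U]\|^2\le\tau^{-2}\big(n\alpha^2+n\vartheta^2(n\sigma^2)^2\big)\le18/n^3.$$

For large $n$, each coordinate of $V$ has mean in $[0,1]$ and variance at most $9n$. Let $\tilde V=V\,\mathbb 1\{\|V\|\le n^2\}$. Then $\Pr(\tilde V\ne V)$ and $\mathbb E\|V-\tilde V\|^2$ are both $e^{-\Omega(n^2)}$. Since $T\le d\le2^n$, replacing $V$ by $\tilde V$ changes the transcript law by $o(1)$ in total variation.

Lemma 6 applies to $\tilde V$ with $R=n^2$ and $\beta^2=36/n^3+e^{-\Omega(n^2)}$. Condition (6) holds for $T\le\sqrt d$ and large $d$.

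It remains to bound the noises. Set each centered exogenous noise to zero whenever its absolute value exceeds $1/2$, and let an intervention on $W[i]$ lower its threshold to $1/4$. This preserves all means and keeps all variances above $\tau^2/2\ge1/\kappa$. It changes the transcript law by at most $dTe^{-\Omega(n^3)}=o(1)$.

The resulting models lie in $\mathcal N_d$, and $\mathrm{TV}(\mathbb P_s,\mathbb Q_s)\le1/9+o(1)\le1/8$. Lemma 7 with $\Delta=n^{-8}$ gives $\mathcal R_T\ge T/(8n^8)$ on some instance.

**Part (ii).** Use (8) with $\rho=1$, $\alpha=1/2$, and $\vartheta=1$. Let the $W[i]$ be isolated nodes, uniform on $[-1,1]$ under observation and on $[-1/2,1/2]$ under intervention. Draw $\Gamma\in\mathbb R^{n\times(d-n)}$ once, with independent standard Gaussian entries, and set

$$X=(\lambda Z+\Gamma W,\ W).$$

This mixing is invertible for every $\lambda>0$. At $\lambda=0$, the transcript law has the form $\mathbb Q_s$ required by Lemma 7.

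For $T\le d-n$, the vectors $W_1,\dots,W_T$ are almost surely linearly independent. Add the $Z_t$ to the transcript, and condition on the past and on $(a_t,Z_t,W_t,U_t)$. The conditional law of $\Gamma$ is then its prior, conditioned on the values of $\Gamma W_1,\dots,\Gamma W_{t-1}$.

The first block of $X_t$ is therefore conditionally Gaussian. Its mean is continuous in $\lambda$, and its covariance

$$\mathrm{dist}\big(W_t,\mathrm{span}\{W_1,\dots,W_{t-1}\}\big)^2\,\mathbf I_n$$

is nonsingular and does not depend on $\lambda$. No other conditional law in the enlarged transcript involves $\lambda$.

The likelihood ratio against $\lambda=0$ thus tends to 1 almost surely as $\lambda\to0$. By Scheffé's lemma, some $\lambda>0$ gives $\mathrm{TV}(\mathbb P_s,\mathbb Q_s)\le1/8$ for all $s$. Here $\Delta=1/2$ and $T\Delta^2\le d/4\le2^n/4$, so Lemma 7 gives $\mathcal R_T\ge T/16$ on some instance. ∎
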